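# Asynchronous Target Transfer Q-Learning and Its Convergence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning converges in whatever order its entries are updated. Target transfer Q-learning (TTQL), proposed by Wang et al. (2018), bootstraps from the Q-function of a source task whenever a safe condition holds. Its analysis is synchronous and compares true errors, while its implementable safe condition compares Bellman errors. We determine how far the convergence guarantee extends to this condition under asynchronous updates.

The threshold is the discount factor $\gamma=1/2$. Below it, TTQL always converges. Above it, there is a two-state task on whose own trajectory TTQL converges to a wrong Q-function. More generally, the source must win the comparison by the margin $\gamma/(1-\gamma)$, and no smaller margin is safe.

We then suppose that the condition is only checked at random times and that visit frequencies differ by a factor of at most $\kappa$. The threshold becomes $\max\{1/2,1/\kappa\}$ for control and $\max\{(\kappa+1)/(2\kappa+1),1/\kappa\}$ for policy evaluation. Finally, independent sampling excludes wrong limits, but the iterates can oscillate forever unless the margin has order $1/(1-\gamma)$.

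## 1 Introduction

Reinforcement learning (RL) learns to act from interaction, and interaction is usually its main cost. Q-learning (Watkins 1989) can use that interaction as it arrives. It updates one state-action pair at a time, and under the usual step-size conditions it converges for any order of updates (Tsitsiklis 1994).

Transfer learning tries to lower the cost by reusing a solved task, at the risk of harming the new one. Wang et al. (2018) control this risk with a switch. Their method uses the source Q-function as the temporal difference target while it is at least as accurate as the current iterate. Since accuracy cannot be observed, their Algorithm 2 compares max-norm Bellman errors instead. Their convergence analysis concerns the ideal comparison and synchronous updates. It leaves open whether the Bellman error condition is safe when entries are updated one at a time.

In this paper, we answer this question with convergence theorems and matching counterexamples. We allow a margin $\theta\ge1$: the source is used only if the Bellman error of the iterate is at least $\theta$ times that of the source. The original condition is $\theta=1$. Write $H=1/(1-\gamma)$.

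First, the critical margin is $\gamma H$. Above it, TTQL converges under every update order. Below it, TTQL fails on a two-state task. The sample that takes the trajectory to a rare state also turns the switch on, so that state is only ever updated from the source.

Second, we ask whether checking less often and sampling evenly removes the failure. Let $\kappa$ bound the ratio of visit frequencies. If $\gamma\kappa<1$, no margin is needed. As soon as $\gamma\kappa>1$, the critical margin is again $\gamma H$ for control, and it is $\gamma H\kappa/(1+\kappa)$ for policy evaluation. At $\gamma=0.99$, the original condition tolerates a 1% imbalance, while a 2% imbalance requires a margin of 99.

Third, the failure does not need correlated samples. With independent sampling, a three-state task makes TTQL oscillate forever for any $\theta\le H/100$.

## 2 Related Work

We review work on transfer, on the choice of targets, and on switched iterations.

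Taylor and Stone (2009) survey transfer in RL. Feng, Yin and Yang (2019) and Qu et al. (2024) show that a nearby source model, or data from one, need not reduce the worst-case sample complexity. Those results limit the gain from transfer. Ours concern the loss of convergence itself.

Li et al. (2021) give sharp finite-sample bounds for ordinary Q-learning. Zhang, Yao and Whiteson (2021) and Weissmann et al. (2026) analyze targets built from earlier iterates on a prescribed schedule. Residual tests make accelerated fixed-point methods globally convergent (Zhang, O'Donoghue and Boyd 2020; Goyal and Grand-Clément 2023), but those guarantees are for synchronous, exact iterations.

The closest counterexamples are those of Williams and Baird (1993), who show that asynchronous policy iteration can cycle. Gopalan and Thoppe (2022) use differential inclusions to explain failures of $\epsilon$-greedy Q-learning with function approximation. Our examples are tabular, and their sampling never depends on the iterates. We know of no earlier analysis of asynchronous TTQL.

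We borrow the monotone comparison argument of Tsitsiklis (1994) and the differential inclusion method of Benaïm, Hofbauer and Sorin (2005). Optimal stopping operators like those in Proposition 1 were used for asynchronous policy iteration by Bertsekas and Yu (2012).

## 3 Q-Learning Background

Consider a finite Markov decision process (MDP) with transition kernel $P$, rewards $r$ and discount factor $\gamma\in(0,1)$. Action sets may depend on the state. Write $z=(s,a)$, and let $\|\cdot\|$ be the max norm. The operator
$$TQ(z)=r(z)+\gamma\,\mathbb E_{s'\sim P(\cdot|z)}\max_{a'}Q(s',a')$$
is a monotone $\gamma$-contraction with fixed point $Q^*$. The max-norm error and the max-norm Bellman error are
$$\mathrm{MNE}(Q)=\|Q-Q^*\|,\qquad B(Q)=\|TQ-Q\|.$$

At step $t$, an asynchronous method chooses a pair $z_t$ and a step size $\alpha_t\in[0,1]$, and then observes a fresh sample $s'_t\sim P(\cdot|z_t)$. We always assume that, almost surely,
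$$\sum_{t:z_t=z}\alpha_t=\infty\ \text{ for every }z,\qquad \sum_t\alpha_t^2\le\text{constant}.\tag{1}$$

We use the following standard fact (Tsitsiklis 1994, Lemma 1). Suppose $W_{t+1}=(1-a_t)W_t+a_t\zeta_t$, where the $\zeta_t$ are bounded martingale differences and the predictable steps $a_t\in[0,1]$ have infinite sum and bounded sum of squares. Then $W_t\to0$ almost surely.

A *Markov sampler* is a finite irreducible Markov chain $X_t$ such that $z_t$ is a function of $X_t$. Given the past, $(s'_t,X_{t+1})$ has a law that depends only on $X_t$ and has first marginal $P(\cdot|z_t)$. This includes independent draws, periodic sweeps and irreducible trajectories of a fixed behavior policy. We require each pair to have long-run frequency $d(z)>0$, and we call $d_{\max}/d_{\min}$ the *imbalance*.

## 4 Asynchronous Target Transfer Q-Learning

Let $G\ne Q^*$ be the optimal Q-function of a source task with the same states and actions. All errors refer to the new task. Put
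$$\Delta=\mathrm{MNE}(G),\qquad b=B(G),\qquad Y=TG.$$
Thus $\Delta$ is the task distance of Wang et al., and $B(Y)\le\gamma b$.

**Algorithm 1 (asynchronous TTQL).** The inputs are $Q_0$, $G$, a margin $\theta\ge1$ and a checking probability $q\in(0,1]$. For $t=0,1,\dots$:

1. At $t=0$, and afterwards independently with probability $q$, check the condition: set the flag to True if $B(Q_t)\ge\theta b$ and to False otherwise. If there is no check, keep the flag.
2. Set $Q^{\rm tar}_t=G$ if the flag is True, and $Q^{\rm tar}_t=Q_t$ otherwise.
3. Update only the entry $z_t$:
$$Q_{t+1}(z_t)=(1-\alpha_t)Q_t(z_t)+\alpha_t\big(r(z_t)+\gamma\max_aQ_t^{\rm tar}(s'_t,a)\big).$$

We call the last bracket the *backup*. The condition of Wang et al. is $\theta=q=1$. Like them, we let it use exact Bellman errors.

The iterates are bounded by $\max\{\|Q_0\|,\|G\|,H\|r\|\}$. The algorithm also commutes with a common positive affine change of the rewards of both tasks. Our examples may therefore use arbitrary real rewards. After rescaling, the rewards lie in $[0,1]$ and $\Delta$ is as small as desired.

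The next proposition describes where the iterates can go under any switching rule. Let $Q^+$ and $Q^-$ be the fixed points of the monotone contractions $Q\mapsto Y\vee TQ$ and $Q\mapsto Y\wedge TQ$, where maxima and minima are entrywise. Define the box $\mathcal R=\{Q:Q^-\le Q\le Q^+\}$.

**Proposition 1.**

*(i) We have $T\mathcal R\subseteq\mathcal R$ and $\|Q^+-Q^-\|\le\gamma Hb$. Every $Q\in\mathcal R$ has $\mathrm{MNE}(Q)\le\gamma\Delta$.*

*(ii) For any rule that sets the flag from the past, the following hold almost surely. All limit points of $Q_t$ lie in $\mathcal R$. If the flag is eventually False, then $Q_t\to Q^*$. If it is eventually True, then $Q_t\to Y$.*

*Proof.* (i) Monotonicity gives $T\mathcal R\subseteq\mathcal R$. Since $Y\in\mathcal R$, it also gives $TQ^-\le TY\le TQ^+$.

At each entry, $[Q^-,Q^+]$ is the smallest interval containing both $[TQ^-,TQ^+]$ and $Y$. The point $Y$ is within $\gamma b$ of $TY$, which lies in $[TQ^-,TQ^+]$. Hence
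$$\|Q^+-Q^-\|\le\gamma\|Q^+-Q^-\|+\gamma b.$$
The last claim follows from $\|Q^\pm-Q^*\|\le\max\{\gamma\Delta,\gamma\|Q^\pm-Q^*\|\}$.

(ii) Subtract from $Q_t(z)$ the process $W_t\to0$ driven by the sampling errors at $z$. The remainder is a running average of the numbers $TQ_t^{\rm tar}(z)$. By (1), the weight of any initial segment in this average tends to zero.

Thus the entrywise upper limit $\bar Q$ satisfies $\bar Q\le Y\vee T\bar Q$. Iterating gives $\bar Q\le Q^+$. If the flag is eventually False, we get $\bar Q\le T\bar Q$ and hence $\bar Q\le Q^*$. If it is eventually True, we get $\bar Q\le Y$. Lower limits are symmetric. ∎

So no switching rule has an asymptotic error above $\gamma\Delta$, the bound for one exact backup of the source. We will see that the Bellman error condition attains this worst case.

## 5 Convergence Threshold of Asynchronous TTQL

Theorem 1 finds the critical margin for unrestricted sampling. Theorem 2 finds its dependence on the imbalance when $q<1$. Theorem 3 treats independent sampling. Throughout, $\omega\in(1/2,1]$ is fixed.

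### 5.1 Unrestricted sampling

**Theorem 1.**

*(a) If $\theta>\gamma H$, then $Q_t\to Q^*$ almost surely for every $q$ and every schedule satisfying (1).*

*(b) Let $1\le\theta<\gamma H$ and $q=1$. Use the step size $(n+1)^{-\omega}$, where $n\ge1$ counts either all steps or the visits to the current pair. There are two tasks with two states and one action such that, from $Q_0=G$ and along every trajectory of the new task from a fixed initial state,*
$$\mathrm{MNE}(Q_t)\ge\gamma\Delta\quad\text{for all }t.$$
*Moreover, $Q_t$ converges almost surely.*

*Proof of Theorem 1.* (a) By Proposition 1(i), $B\le\gamma Hb$ on $\mathcal R$. By part (ii), the flag is therefore eventually False and $Q_t\to Q^*$.

(b) The states are $y$ and $x$, and the trajectory starts at $y$. From $y$ it jumps to $x$ with probability $p=b^2$ and otherwise stays at $y$. From $x$ it returns to $y$. Both tasks pay 1 at $x$. At $y$, the source pays 0 and the new task pays $b$, a small number to be chosen. Then $B(G)=b$, and $Q^*-G$ equals $\Delta$ at $y$ and $\gamma\Delta$ at $x$. Also
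$$G(x)-G(y)=\frac1{1+\gamma p},\qquad(1-\gamma)G(y)=\frac{\gamma p}{1+\gamma p}.$$

We show by induction that $Q_t(x)=G(x)$ forever. While this holds, put
$$v=\frac{Q_t(y)-G(y)}b,\qquad v^*=\frac\theta\gamma,\qquad\mu=\frac{1-(1-\gamma)v^*}2>0.$$
The Bellman residuals, divided by $b$, are $\gamma v$ at $x$ and $1-(1-\gamma+\gamma p)v$ at $y$. For small $b$, the flag is thus False when $0<v<v^*$ and True when $v\ge v^*$. At $v=0$ the two targets coincide.

In the coordinate $v$, the backups at $y$ are as follows, with $\epsilon=\gamma b/(1+\gamma p)\le b$. The last row uses $\gamma>1/2$.

| Sampled transition | Flag True | Flag False |
|---|---|---|
| stay at $y$ | $1-\epsilon$ | $1-\epsilon+\gamma v$ |
| jump to $x$ | at least $1/(4b)$ | at least $1/(4b)$ |

All backups are nonnegative, so $v\ge0$. Take $b\le\mu$ with $1/(4b)\ge v^*+1$. Let $a_n$ be the step size at the $n$th update of $y$, and let $\delta_n=(v^*-v)_+$ just before it. Below $v^*$, this update raises $v$ by at least $\mu a_n$. From $v\ge v^*$, it leaves $v\ge(1-a_n)v^*$. Hence
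$$\delta_{n+1}\le\max\{\delta_n-\mu a_n,\ v^*a_n\}.\tag{2}$$

For either way of counting, $a_n\ge1/(2n)$ and $a_{n+1}/a_n\ge(n+1)/(n+3)$. So from some index on, $(2v^*-\mu)a_n\le2v^*a_{n+1}$, and (2) preserves the inequality $\delta_n\le2v^*a_n$. As long as that inequality fails, $\delta_n\le v^*$ falls by at least $\mu/(2n)$ per update. It follows that
$$\delta_n\le Ca_n\quad\text{for all }n,$$
where $C$ depends only on $\gamma$ and $\theta$. In particular, $C$ depends neither on $b$ nor on the trajectory.

Now also require $1/(4b)\ge C+v^*$. After a jump to $x$,
$$v\ge v^*-\delta_n-a_nv^*+\frac{a_n}{4b}\ge v^*.$$
The flag is therefore True when $x$ is updated. The backup there is $1+\gamma G(y)=G(x)$, which completes the induction. The error at $x$ is always $\gamma\Delta$.

Finally, $\delta_n\to0$ gives $\liminf v\ge v^*$. Above $v^*$, the mean increment of $v$ is $a_n(1-v)<0$. The increments tend to zero and their martingale part converges. So $v\to v^*$ almost surely. ∎

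### 5.2 Random checks and bounded imbalance

The previous example relies on a check immediately after each jump. We now take $q<1$. For the rest of the paper, $\alpha_t=(t+t_0)^{-\omega}$ with $t_0\ge1$.

Fix $\gamma$, $q\in(0,1)$ and $\kappa\ge1$. Call $\theta$ *safe* if $Q_t\to Q^*$ almost surely for all pairs of tasks, all $Q_0$ and $t_0$, and all Markov samplers with imbalance at most $\kappa$.

**Theorem 2.** *If $\gamma\kappa<1$, every $\theta\ge1$ is safe. If $\gamma\kappa>1$, a margin $\theta\ge1$ is safe when $\theta>\theta_c$ and unsafe when $\theta<\theta_c$, where*
$$\theta_c=\begin{cases}\gamma H&\text{for general MDPs},\\[4pt]\dfrac{\kappa}{1+\kappa}\,\gamma H&\text{for MDPs with one action}.\end{cases}$$
*In the unsafe case, for every $\epsilon>0$ there is an instance with six states on which, with probability at least $1-\epsilon$, $\mathrm{MNE}(Q_t)\ge(\gamma-\epsilon)\Delta$ for all $t$.*

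Setting $\theta=1$ gives the thresholds for the original comparison.

**Corollary 1.** *The margin $\theta=1$ is safe for $\gamma<\gamma_c$ and unsafe for $\gamma>\gamma_c$. Here $\gamma_c=\max\{1/2,1/\kappa\}$ for general MDPs, and $\gamma_c=\max\{(\kappa+1)/(2\kappa+1),1/\kappa\}$ for MDPs with one action.*

The proof needs a lemma on the mean direction of ordinary Q-learning. Rescale so that $b=1$. Let $D=\mathrm{diag}(d)$, and let $\mathcal R_\eta$ be the box enlarged by $\eta$ on every side. Note that $T\mathcal R_\eta\subseteq\mathcal R_{\gamma\eta}$.

**Lemma 1.** *Suppose that $\gamma\kappa<1$, or that there is one action and $\theta>\gamma H\kappa/(1+\kappa)$. Then there are $\eta,c>0$ such that, for $Q\in\mathcal R_\eta$ and $0\le h\le1/(1+\kappa)$,*
$$B\big(Q+hD(TQ-Q)\big)\le\max\{B(Q),\theta-\eta\}-ch.$$

*Proof.* Let $\rho=TQ-Q$, and let $\rho'$ be the residual after the step. Contraction gives
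$$\|\rho'\|\le\big(1-h(d_{\min}-\gamma d_{\max})\big)\|\rho\|,$$
which settles the first case.

With one action, $T$ is affine and $\rho'=\rho-hD\rho+h\gamma PD\rho$. Both $Q$ and $T(Q\vee TQ)$ lie in $\mathcal R_\eta$, so
$$\rho+\gamma P\rho_+=T(Q\vee TQ)-Q\le\gamma H+2\eta.$$
Since $(PD\rho)(z)\le\kappa d(z)(P\rho_+)(z)$, we obtain
$$\rho'(z)\le\rho(z)+hd(z)\big[\kappa(\gamma H+2\eta)-(1+\kappa)\rho(z)\big].$$
The right side is nondecreasing in $\rho(z)$, so we may replace $\rho(z)$ by $\max\{B(Q),\theta-\eta\}$. For small $\eta$, the bracket is then at most a negative constant. The bound on $-\rho'$ follows in the same way from $Q\wedge TQ$. ∎

*Proof of Theorem 2, convergence.* By Theorem 1(a), only the cases of Lemma 1 remain.

Almost surely, infinitely many checks return False. Otherwise Proposition 1 would give $Q_t\to Y$, while $B(Y)\le\gamma<\theta$. At all sufficiently late checks, $Q_t\in\mathcal R_{\eta/2}$. Condition on such a check returning False at time $\tau$. We bound from below the probability that the flag never changes again.

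Let $Q'$ be ordinary Q-learning started from $Q_\tau$ with the same samples. Divide time into blocks of length $m$. Let $Q'_j$ be the iterate at the start of block $j$, and let $h_j$ be the sum of the step sizes in that block. Write
$$Q'_{j+1}=Q'_j+h_j\big(D(TQ'_j-Q'_j)+\zeta_j\big).$$
The $\zeta_j$ are uniformly bounded. Within a block, the iterate moves by $O(h_j)$, and the ratios of the step sizes tend to one as $\tau\to\infty$. By the ergodic theorem for the sampler, we can therefore fix $m$ so that, for all large $\tau$,
$$\mathbb E[\|\zeta_j\|\mid\text{past}]\le\min\{c/4,\ (1-\gamma)d_{\min}\eta/2\}.$$

Put $u_j=\sum_{i<j}h_i$, and define the martingale
$$S_j=\sum_{i<j}h_i\big(\|\zeta_i\|-\mathbb E[\|\zeta_i\|\mid\text{past}]\big).$$
The Hájek–Rényi inequality for martingales (Chow 1960) states that
$$\mathbb P\Big(\sup_{j\ge j_0}\frac{|S_j|}{u_j}\ge\lambda\Big)\le\frac1{\lambda^2}\Big(\frac{\mathbb ES_{j_0}^2}{u_{j_0}^2}+\sum_{j>j_0}\frac{\mathbb E(S_j-S_{j-1})^2}{u_j^2}\Big).$$
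Since $u_j\ge jh_{j-1}$, the right side is $O(1/(\lambda^2j_0))$ for large $\tau$. Fix a large $j_0$. Using also Doob's maximal inequality, for all large $\tau$ we have with probability at least $1/2$ that
$$\sup_j|S_j|\le\eta/16,\qquad |S_j|\le cu_j/8\ \text{ for all }j\ge j_0.$$

On this event, the distance $r_j$ from $Q'_j$ to $\mathcal R$ satisfies $r_{j+1}\le\max\{r_j,\eta/2\}+S_{j+1}-S_j$. Hence every $Q'_j$ lies in $\mathcal R_\eta$. As $B$ is 2-Lipschitz, Lemma 1 gives
$$B(Q'_{j+1})\le\max\{B(Q'_j),\theta-\eta\}-ch_j/2+2(S_{j+1}-S_j).$$
Unrolling from $B(Q'_0)<\theta$ yields
$$B(Q'_j)\le\theta-\min\{cu_j/4,\ \eta/2\}\qquad(j\ge j_0).$$
Inside block $j$, the value of $B$ moves by $O(h_j)$, and $h_j\le u_j/j$. So, with $j_0$ and $\tau$ large, $B(Q')<\theta$ at every step from $\tau+mj_0$ on.

Independently of the samples, the first $mj_0$ steps after $\tau$ contain no check with probability $(1-q)^{mj_0}$. If both events occur, TTQL coincides with $Q'$ forever.

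Thus the conditional probability that the flag is eventually False is at least $\frac12(1-q)^{mj_0}$ at infinitely many times. By Lévy's zero-one law, this event has probability one. Proposition 1 gives $Q_t\to Q^*$. ∎

*Proof of Theorem 2, counterexample.* Let $\gamma\kappa>1$ and $1\le\theta<\theta_c$. The slightly more frequent entry $g$ will hold the residual of an entry $x$ at the switching level. Small fluctuations of a third entry $k$ will then determine the flag.

**Step 1: the tasks.** For $p<1$, define $v^*>1$ by $\gamma(pv^*+1-p)=\theta$. Choose $p$ close to 1 and $0<\theta'<\theta$ so that
$$v^*<H,\qquad p\kappa\theta'>v^*.\tag{3}$$
This is possible because $v^*\to\theta/\gamma$ as $p\to1$. In the one-action case we also arrange $v^*+\theta'\le H$, by taking $\theta'$ close to $\theta/(\gamma\kappa)$. Put
$$K=\min\{H,v^*+\theta'\},\qquad\beta=K/H,\qquad\Gamma=v^*+\theta'-K\ge0.$$
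Then $K>v^*$ and $\gamma K>\theta'$.

The states are $x,s,w,k,\oplus,\ominus$. Only $s$ has two actions, and we call its two pairs $g$ and $g'$. The transitions are as follows.

- From $x$, move to $s$ with probability $p$ and otherwise to $k$.
- From $g$ and $g'$, move to $w$.
- From $k$, move to $\oplus$ or $\ominus$ with equal probabilities.
- The states $w,\oplus,\ominus$ are absorbing.

In the one-action case, $\Gamma=0$ and we delete $g'$ from everything below.

Any table $G$ is optimal for the rewards $G-\gamma P\max_aG$. For a small $\delta>0$, choose the source so that $G(g)=-\Gamma$, $G(\oplus)=-\delta/\gamma$, $G(\ominus)=\delta/\gamma$, and $G=0$ elsewhere. The new task lowers the rewards at $w,g,g'$ by $\beta$ and the reward at $k$ by 1. Thus $b=1$ and $\Delta=K$.

Write $e=G-Q$, and start at
$$e_w=e_{g'}=K,\quad e_g=K-\theta',\quad e_k=1,\quad e_x=e_\oplus=e_\ominus=0.$$
The entries $\oplus$ and $\ominus$ never change. In these coordinates the other backups are:

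| Entry | Flag True | Flag False |
|---|---|---|
| $w,g,g'$ | $\beta$ | $\beta+\gamma e_w$ |
| $k$ | $1+\delta$ on $\oplus$, $1-\delta$ on $\ominus$ | the same |
| $x$ | $0$ | $\gamma\min\{e_{g'},e_g+\Gamma\}$ on $s$, $\gamma e_k$ on $k$ |

We argue up to the first time that $e$ is more than $\delta$ from its starting point. For small $\delta$, the minimum in the table is $e_g+\Gamma$, and only the residual at $x$ can reach $\theta$. So a check returns True exactly when
$$\xi:=\gamma p(e_g+\Gamma)+\gamma(1-p)e_k-e_x-\theta\ \ge\ 0.$$
Initially $\xi=0$. The table also shows that $e_x\ge0$ and $e_w,e_{g'}\le K$.

Per unit of step size, an update changes $\xi$ as follows.

- At $g$, the change is $\gamma p\theta'+O(\delta)$ under False and $-\gamma p(\gamma K-\theta')+O(\delta)$ under True.
- At $x$, it lies in $[-\gamma v^*-\delta,\delta]$, and it is nonnegative under True.
- At $k$, it is $\gamma(1-p)(1\pm\delta-e_k)$.
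- At the other entries, it is zero.

**Step 2: the sampler.** Let $L$ be large, $\ell=\lceil L^{1/3}\rceil$ and $m=\lceil L^{1/4}\rceil$. The sampler repeats a cycle with two parts.

Part 1 makes $L$ updates of $k$ and tracks the number of $\oplus$ samples minus the number of $\ominus$ samples. When this count first reaches $-\ell$, it inserts $L$ updates each of $\oplus,w,g'$, in that order. When the count next reaches $+\ell$, it inserts $L$ updates each of $\ominus,x$, in that order. An insertion that was not triggered is made at the end of Part 1.

Part 2 makes $\lfloor\kappa L\rfloor$ updates of $g$.

This is a Markov sampler with imbalance at most $\kappa$. Call a cycle *regular* if both insertions are triggered and every $m$ consecutive steps of the cycle contain a check. The indicators $I_n$ of irregular cycles are i.i.d. Their mean $\epsilon_L$ tends to zero, because $\ell=o(\sqrt L)$ and $L(1-q)^m\to0$.

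We choose $\delta$, then $L$, then $t_0$. Constants $c,c',C,C'$ depend on none of the three. Below, $o(1)$ denotes a quantity that tends to zero in probability as $t_0\to\infty$, uniformly in time.

Let $a_n$ be the first step size of cycle $n$. All steps in that cycle equal $a_n(1+o(1))$. Also $e_k=1+o(1)$, by summation by parts and the maximal inequality for its noise.

**Step 3: $\xi$ stays near zero.** Let $\xi_n$ be its value at the start of cycle $n$. Always $|\xi_{n+1}|\le|\xi_n|+CLa_n$. In a regular cycle,
$$|\xi_{n+1}|\le\max\{|\xi_n|-cLa_n,\ Cma_n\}.\tag{4}$$

To see this, note that Part 1 lowers $\xi$ by at most $(\gamma v^*+O(\delta))La_n$ and raises it by at most $O(\delta)La_n$. In Part 2, $\xi$ moves toward zero except during at most $m$ steps after the start or after a sign change. If there is a sign change, it ends within $Cma_n$ of zero. If there is none, all but $m$ of the $\lfloor\kappa L\rfloor$ steps move it in the same direction. By (3) and $\gamma K>\theta'$, these steps outweigh Part 1 by $cLa_n$. This proves (4).

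Let $J=\lceil2C/c\rceil+1$ and $N_0=0$. Put $N_{n+1}=(N_n-1)_+$ after a regular cycle and $N_{n+1}=N_n+J$ otherwise. For large $L$, this is a reflected random walk with bounded steps and negative drift. Its tails are uniformly exponential, so $N_n=O(\log n)$ almost surely. Since it does not depend on $t_0$, we get $a_n(1+N_n)=o(1)$.

Induction now gives
$$|\xi_n|\le(2Cm+cLN_n/2)\,a_n.\tag{5}$$
Indeed, each case gives the bound for $n+1$ with $a_n$ in place of $a_{n+1}$ and with slack at least $a_n$. The slack absorbs the change of step size, because $1-a_{n+1}/a_n=O(La_n)$. In particular, $\xi=o(1)$.

**Step 4: the iterate is trapped.** Call cycle $n$ *good* if it is regular and $N_n=0$. Then $|\xi_n|\le2Cma_n$. At the two insertions, respectively,
$$\xi=\xi_n\mp\gamma(1-p)\delta\ell a_n+o(1)a_n.$$
For large $L$, this is negative at the first insertion and positive at the second. The runs at $\oplus$ and $\ominus$ each contain a check. So $w$ and $g'$ are updated under False, and $x$ is updated under True.

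Let $\Psi_n$ be the value of $\max\{e_x,K-e_w,K-e_{g'}\}$ at the start of cycle $n$. The table of backups gives
$$\Psi_{n+1}\le(1-c'La_n)\Psi_n+C'La_n\mathbf 1\{n\text{ is not good}\}.\tag{6}$$
The last indicator equals $N_n-N_{n+1}+(J+1)I_n$. Summation by parts and the maximal inequality give, for all $j\le n$,
$$\sum_{i=j}^na_i\mathbf 1\{i\text{ is not good}\}\le a_jN_j+(J+1)\sum_{i=j}^na_iI_i\le(J+1)\epsilon_L\sum_{i=j}^na_i+o(1).$$

Put $\delta'=\gamma p\delta/4$, and take $L$ so large that $C'(J+1)\epsilon_L<c'\delta'$. Summing (6) over any stretch on which $\Psi_n\ge\delta'$ shows that $\Psi_n\le\delta'+o(1)$ for all $n$. The definition of $\xi$ then gives $|e_g-(K-\theta')|\le\delta/4+o(1)$.

Hence, with probability tending to one, the iterate never leaves the $\delta$-neighborhood of its starting point. The correct value of $e_x$ is $\gamma(pK+1-p)$, so the error at $x$ stays above $\gamma p\Delta-\delta$. Taking $p$ close to 1 and $\delta$ small completes the proof. ∎

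### 5.3 Independent sampling

Both examples so far correlate the flag with the entry being updated. Now let $z_t$ be drawn from $d$ independently of the past and of the flag.

**Theorem 3.** *Consider independent sampling and any $q\in(0,1]$.*

*(a) Almost surely, if $Q_t$ converges, its limit is $Q^*$.*

*(b) Let $1\le\theta\le H/100$ and $\epsilon>0$. There are two tasks with three states and one action, and choices of $d$, $Q_0$ and $t_0$, such that with probability at least $1-\epsilon$ the iterates do not converge and $\mathrm{MNE}(Q_t)\ge0.4\Delta$ for all $t$.*

*Proof of Theorem 3.* (a) Suppose $Q_t\to Q$. The conditional mean increment is $\alpha_tD(TQ_t^{\rm tar}-Q_t)$, and the martingale part converges. Sum the increments and divide by the sum of the step sizes. Pass to a subsequence on which the weighted fraction of False flags tends to some $\lambda$. This gives $Q=\lambda TQ+(1-\lambda)Y$.

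It follows that $\|TQ-Y\|\le\gamma\lambda\|TQ-Y\|+\gamma b$, and so
$$B(Q)=(1-\lambda)\|TQ-Y\|\le\frac{1-\lambda}{1-\gamma\lambda}\,\gamma b<\theta b.$$
The flag is eventually False, and Proposition 1 gives $Q=Q^*$.

(b) The states $w_1,w_2$ are absorbing. The state $x$ moves to them with probabilities $3/5$ and $2/5$. The source has zero rewards, so $G=0$. The new rewards are
$$r(x)=1,\qquad r(w_1)=-\beta,\qquad r(w_2)=\beta,\qquad\beta=\frac{75\theta}{\gamma^2H}<1.$$
Then $b=1$ and $\Delta=\beta H$. Sample $w_1,w_2,x$ in the proportions $H:2H:\delta$, where $\delta$ is small.

Introduce coordinates by
$$Q(w_i)=(-1)^i\beta(1+\gamma Hv_i),\qquad Q(x)=1-\gamma\beta/5+\theta u.$$
Put $f=30v_2-45v_1$ and $\xi=f-u+1$. The updates preserve $v_1,v_2\in[0,1]$, where the residuals at $w_1,w_2$ are smaller than $\theta$. The residual at $x$ is $\theta(f-u)$. So a check returns False exactly when $0<\xi<2$.

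Up to a constant change of time, the two mean fields are
$$\begin{aligned}\text{False:}&\quad\dot v_i=i(1-v_i),&&\dot u=\delta(\xi-1),\\ \text{True:}&\quad\dot v_i=-iHv_i,&&\dot u=\delta(u_0-u),\end{aligned}$$
where $u_0=15/(\gamma H)<0.16$. On the switching planes we allow all convex combinations of the two.

We follow a solution from the compact set
$$\Sigma=\{\xi=0,\ \ u\ge0.98,\ \ 0\le v_2\le v_1/2\}.$$
On $\Sigma$ we have $v_1\le10^{-3}$ and $u\le1$, and both fields strictly increase $\xi$.

**The False phase.** Put $v=1-e^{-t}$. Up to an error that is $O(\delta)$ together with its derivative,
$$\xi(t)=Av(\bar v-v),$$
where
$$A=30(1-v_2(0))\in[29.97,30],\qquad\bar v=2-\frac32\cdot\frac{1-v_1(0)}{1-v_2(0)}\in[0.5,0.5015].$$
So $\xi$ stays below $1.9$ and returns to zero before time $0.7$. The integral of the main term over this phase is at least
$$29.97\int_0^{1/2}\frac{v(1/2-v)}{1-v}\,dv=29.97\Big(\frac38-\frac{\ln2}2\Big)>0.85.$$
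For small $\delta$, the coordinate $u$ therefore gains at least $0.15\delta$. At the end of the phase, $(v_1,v_2)$ is within $0.003$ of $(1/2,3/4)$, where both fields strictly decrease $\xi$.

**The True phase.** Restart the clock and put $\mu=e^{-Ht}$. Then
$$f(t)-f(0)=-(1-\mu)\big(f(0)+30v_2(0)\mu\big),\qquad f(0)\ge-0.02.$$
While $\mu\ge0.01$, the right side is at most $-0.2(1-\mu)$, whereas $u$ falls at rate at most $1.1\delta$. Hence $\xi$ stays negative.

Once $\mu\le0.01$, we have $0<v_2\le0.02v_1$, and $\xi$ strictly increases toward $1-u_0>0$. It thus returns to zero in bounded time.

Suppose $u\le0.99$ at this return. Then $45v_1\ge0.01$, so $\mu\ge1/2300$. Since $H\ge100$, the phase lasted less than $0.08$, and $u$ lost less than $0.09\delta$. This is less than it had gained. In either case, $u>0.98$ at the return.

All crossings are transversal for both fields, so these solutions are unique and the return map is continuous. Its image $\Sigma'$ is a compact subset of the relative interior of $\Sigma$.

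**The stochastic iterates.** Let $\mathcal N$ be the closed $\eta$-neighborhood of $\Sigma'$. For small $\eta$, each point of $\mathcal N$ lies on a solution that crosses $\Sigma$ shortly before or after. So there is a time $\tau$ within which every solution from $\mathcal N$ completes a loop and reaches $\Sigma'$. During the loop, $v_1$ rises from below $0.01$ to a maximum between $0.49$ and $0.51$.

Start the algorithm in $\Sigma'$ and interpolate it on the time scale $\sum\alpha_t$. As $t_0\to\infty$, its martingale part tends to zero uniformly, in probability. So does the distance between the current iterate and the last checked one, because the age of the flag at step $t$ is almost surely $O(\log t)$.

The convexified field is bounded on the region visited and has convex values and a closed graph. By the Arzelà–Ascoli theorem, path segments of length $\tau$ with vanishing perturbations have uniformly convergent subsequences, and their limits are solutions. This is the compactness argument of Benaïm, Hofbauer and Sorin (2005).

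Consequently, for large $t_0$ and with probability at least $1-\epsilon$, every segment of length $\tau$ that starts in $\mathcal N$ stays within $\eta$ of a solution that starts in $\mathcal N$. Each such segment completes a loop and re-enters $\mathcal N$. By induction, the iterates loop forever with $v_1\le0.52$. Their error at $w_1$ is $\gamma\Delta(1-v_1)\ge0.4\Delta$. ∎

## 6 Discussion for the Bellman Error Safe Condition

**(1) The Bellman error comparison causes the failure.** The ideal condition transfers only when $\mathrm{MNE}(Q_t)\ge\Delta$. Proposition 1 gives $\limsup\mathrm{MNE}(Q_t)\le\gamma\Delta$, so this condition eventually stops transferring. With it, TTQL converges asynchronously for every $\gamma$. Our examples do not contradict the synchronous analysis of Wang et al.

**(2) The loss of a horizon factor is necessary.** The bounds $(1-\gamma)\mathrm{MNE}\le B\le(1+\gamma)\mathrm{MNE}$ show that the margin $(1+\gamma)H$ implies the ideal condition. By Theorem 1, this crude margin can be lowered to any value above $\gamma H$, and not below $\gamma H$. By Theorem 3, order $H$ is needed even with independent samples.

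**(3) Similar tasks are not protected.** In all three examples, the tasks share their dynamics and discount factor, and their rewards can be arbitrarily close. Ordinary Q-learning converges on the same samples.

**(4) One bit of memory restores convergence.** Suppose the flag may never return to True after a check has returned False. It cannot stay True forever, since then $Q_t\to Y$ and $B(Y)<\theta b$. By Proposition 1, this one-way rule converges for every $\gamma$ and every schedule satisfying (1), already at $\theta=1$.

## 7 Conclusion

We determined how far the convergence guarantee of TTQL extends to asynchronous updates with the Bellman error safe condition. The critical margin is $\gamma/(1-\gamma)$, so the original condition has its threshold at $\gamma=1/2$. With random checks, an imbalance below $1/\gamma$ removes the need for a margin. Above that imbalance, we found the exact critical margins for control and for policy evaluation.

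We have not settled the cases of equality in these thresholds. For independent sampling, we determined only the order of the critical margin, which lies between $H/100$ and $\gamma H$ when $H\ge100$.

## References

- Benaïm, M., Hofbauer, J., and Sorin, S. 2005. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization* 44.
- Bertsekas, D. P., and Yu, H. 2012. Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research* 37.
- Chow, Y. S. 1960. A martingale inequality and the law of large numbers. *Proceedings of the AMS* 11.
- Feng, F., Yin, W., and Yang, L. F. 2019. How does an approximate model help in reinforcement learning? arXiv:1912.02986.
- Gopalan, A., and Thoppe, G. 2022. Approximate Q-learning and SARSA(0) under the ε-greedy policy: a differential inclusion analysis. arXiv preprint.
- Goyal, V., and Grand-Clément, J. 2023. A first-order approach to accelerated value iteration. *Operations Research* 71.
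- Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. 2021. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548.
- Qu, C., Shi, L., Panaganti, K., You, P., and Wierman, A. 2024. Hybrid transfer reinforcement learning: provable sample efficiency from shifted-dynamics data. arXiv:2411.03810.
- Taylor, M. E., and Stone, P. 2009. Transfer learning for reinforcement learning domains: a survey. *JMLR* 10.
- Tsitsiklis, J. N. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16.
- Wang, Y., Meng, Q., et al. 2018. Target transfer Q-learning and its convergence analysis. arXiv:1809.08923.
- Watkins, C. 1989. *Learning from Delayed Rewards*. PhD thesis, University of Cambridge.
- Weissmann, S., Aach, T., Wille, B., Kassing, S., and Döring, L. 2026. The role of target update frequencies in Q-learning. arXiv:2602.03911.
- Williams, R. J., and Baird, L. C. 1993. Analysis of some incremental variants of policy iteration. Technical report, Northeastern University.
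- Zhang, J., O'Donoghue, B., and Boyd, S. 2020. Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations. *SIAM Journal on Optimization* 30.
- Zhang, S., Yao, H., and Whiteson, S. 2021. Breaking the deadly triad with a target network. arXiv:2101.08862.
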